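\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newtheorem{myex}{Example}
\newenvironment{example}{\begin{myex}\rm}{\hfill$\vartriangle$\end{myex}}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathbb{Z}}

\title{\bf The Plurality and Anti-Plurality Classes:\\ Short Proofs from the Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
For voters who report partial orders over a finite set of at least three alternatives, Endriss and Fioravanti characterised the Plurality Class by Anonymity, Neutrality, Reinforcement, Continuity, Partial Faithfulness, and T-Congruity. Their proof rests on the Young--Myerson characterisation of scoring rules. We give a short proof that relies on no earlier theorem and uses no convex geometry. It includes a complete proof of the characterisation of positional scoring rules in this model, and it also yields the characterisation of the Anti-Plurality Class.
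\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We study elections with finitely many alternatives in which a voter may leave some pairs of alternatives uncompared. Such a ballot can have several undominated alternatives, so the Plurality rule extends to this setting in many ways. \citet{EF} collect these extensions in the \emph{Plurality Class}: the positional scoring rules under which a voter gives points only to her undominated alternatives. Their main theorem (Theorem~2 in their paper) states that, with at least three alternatives, this class is characterised by Anonymity, Neutrality, Reinforcement, Continuity, Partial Faithfulness, and T-Congruity.

The hard part of the theorem is to show that a rule satisfying the first four axioms maximises a sum of scores. Our observation is that it suffices to find scores with a seemingly much weaker property: \emph{a winner has a positive total score exactly when the election is not a complete tie.} Such scores are easy to construct, and the following example shows why they are enough.

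\begin{example}
Suppose that scores with this property give $a$, $b$, $c$, and $d$ the totals $1$, $3$, $2$, and $-6$. On the face of it, this only tells us that $d$ loses. Now exchange the names $a$ and $b$ on all ballots and subtract the original election from the new one, allowing negative numbers of voters:
\begin{center}
\begin{tabular}{lrrrr}
 & $a$ & $b$ & $c$ & $d$\\ \hline
original election & $1$ & $3$ & $2$ & $-6$\\
after the exchange & $3$ & $1$ & $2$ & $-6$\\
difference & $2$ & $-2$ & $0$ & $0$
\end{tabular}
\end{center}
In the difference, $a$ alone has a positive score, so it is the sole winner. If $a$ were also a winner of the original election, Reinforcement would make it the sole winner after the exchange. But Neutrality would make $b$ a winner there. So $a$ loses the original election, and $c$ loses for the same reason.
\end{example}

\noindent
Our contribution is a self-contained proof of the main theorem of \citet{EF} built on this observation. It has three steps. We construct the scores by comparing one alternative with all the others taken together (Lemma~\ref{lem:scores}). The exchange just illustrated shows that the winners are the alternatives with the highest score (Theorem~\ref{thm:scoring}). Finally, we remove one voter from a complete tie, and T-Congruity shows that her dominated alternatives receive her lowest score (Theorem~\ref{thm:plurality}). The characterisation of the Anti-Plurality Class then takes a few more lines (Theorem~\ref{thm:anti}). All three theorems are known; what we offer is their proof.

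The original proof starts from the theorem of \citet{Myerson}, which extends the work of \citet{Smith} and \citet{Young75} on scoring rules to abstract ballots. It makes the scores positional by an argument of \citet{KT}. It then determines the scores of linear orders, and afterwards those of arbitrary partial orders, by constructing profiles whose sizes are tuned to the unknown scores. Our first two steps replace the two imported results, and our third step replaces these constructions.

The standard route to the scoring rules, due to \citet{Young75}, regards the profiles at which an alternative wins as a convex cone and separates the cones by hyperplanes; see \citet{Lederer} for a recent use. \citet{Pivato} gives an algebraic treatment, which is more general than ours in that it does without Continuity and lets scores lie in an ordered abelian group. Both routes produce a comparison for each \emph{pair} of alternatives, and one must then show that these comparisons fit together into a single scoring function. Our proof needs neither the separation nor the fitting together. It constructs just one additive function, and the resulting scores are positional by definition.

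Several of our tools are borrowed. Negative numbers of voters are used by \citet{Young75}. Adding up relabelled copies of a profile is a familiar device in this literature \citep[see, e.g.,][]{Young74,HS}. The supremum in Lemma~\ref{lem:scores} is the construction by which \citet{Holder} measures Archimedean quantities, and the link between scoring rules and ordered groups is that of \citet{Pivato}. The last step for the Anti-Plurality Class is essentially the one of \citet{EF}, and our last step for the Plurality Class is its mirror image. What we believe to be new is the reduction of Theorem~\ref{thm:scoring} to Lemma~\ref{lem:scores} by exchanging two alternatives.

Section~\ref{sec:model} fixes the model and the axioms, Section~\ref{sec:results} contains the proofs, and Section~\ref{sec:conclusion} comments on their scope.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
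\section{The Model}\label{sec:model}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

This section restates the model, the classes of rules, and the axioms of \citet{EF} in additive notation.

\subsection{Voting with Partial Orders}

Throughout, $A$ is a finite set of at least three \emph{alternatives}, and $\D$ is the set of all strict partial orders on $A$, called \emph{preferences}. For $p\in\D$, the \emph{top} $T(p)$ is the set of its maximal elements and the \emph{bottom} $B(p)$ is the set of its minimal elements. Each of these sets equals $A$ precisely when $p$ is the \emph{empty} preference, which makes no comparisons.

A \emph{profile} assigns a preference to each member of a nonempty finite set $N\subset\mathbb{N}$ of voters.\footnote{Admitting $N=\emptyset$ changes nothing, as a neutral rule must then return $A$.} A \emph{voting rule} $F$ assigns to each profile a nonempty set of \emph{winners} in $A$. For profiles $x$ and $y$ with disjoint sets of voters, $x+y$ is their union, and $kx$ consists of $k$ disjoint copies of $x$. We write $p$ also for a profile with one voter who reports $p$. For a permutation $\sigma$ of $A$, we obtain $\sigma p$ from $p$, and $\sigma x$ from $x$, by renaming every alternative $a$ as $\sigma(a)$.

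\subsection{Classes of Voting Rules}

A \emph{positional scoring function} $s$ specifies a real number $s_p(a)$ for each $p\in\D$ and $a\in A$, such that $s_{\sigma p}(\sigma(a))=s_p(a)$ for all permutations $\sigma$. If $x(p)$ is the number of voters who report $p$ in the profile $x$, the total scores and the \emph{positional scoring rule} $F_s$ are given by
\begin{equation}\label{eq:total}
s_x(a)=\sum_{p\in\D}x(p)\,s_p(a)
\qquad\text{and}\qquad
F_s(x)=\argmax_{a\in A}s_x(a).
\end{equation}

\begin{definition}\label{def:plurality}
The \textbf{Plurality Class} consists of the positional scoring rules $F_s$ such that, for every nonempty preference $p$, all alternatives outside $T(p)$ receive the minimum value of $s_p$, and some alternative in $T(p)$ receives more.
\end{definition}

\begin{definition}\label{def:anti}
The \textbf{Anti-Plurality Class} consists of the positional scoring rules $F_s$ such that, for every nonempty preference $p$, all alternatives outside $B(p)$ receive the maximum value of $s_p$, and some alternative in $B(p)$ receives less.
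\end{definition}

\noindent
The exemption of the empty preference is implicit in the original definitions. Every positional scoring function is constant on that preference, so no strict inequality can be required of it.

\subsection{Axioms}

\begin{axiom}[Anonymity]
$F(x)$ depends only on the numbers $x(p)$, $p\in\D$.
\end{axiom}

\noindent
All rules we deal with are anonymous. We therefore identify a profile $x$ with the nonzero vector $(x(p))_{p\in\D}$ of nonnegative integers. The remaining axioms are required for all profiles $x$ and $y$, preferences $p$, alternatives $a$, and permutations $\sigma$.

\begin{axiom}[Neutrality]
$F(\sigma x)=\sigma(F(x))$.
\end{axiom}

\begin{axiom}[Reinforcement]
If $F(x)\cap F(y)\neq\emptyset$, then $F(x+y)=F(x)\cap F(y)$.
\end{axiom}

\begin{axiom}[Continuity]
$F(kx+y)\subseteq F(x)$ for all sufficiently large integers $k$.
\end{axiom}

\noindent
We call these the four \emph{basic axioms}. The next two concern the top of a preference, and the last two its bottom.

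\begin{axiom}[Partial Faithfulness]
$F(p)\subseteq T(p)$.
\end{axiom}

\begin{axiom}[T-Congruity]
If $a\notin F(x)$ and no voter in $y$ has $a$ in her top, then $a\notin F(x+y)$.
\end{axiom}

\begin{axiom}[Partial Averseness]
If $B(p)\neq A$, then $B(p)\nsubseteq F(p)$.
\end{axiom}

\begin{axiom}[B-Congruity]
If $a\in F(x)$ and no voter in $y$ has $a$ in her bottom, then $a\in F(x+y)$.
\end{axiom}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Results}\label{sec:results}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We first characterise the positional scoring rules and then the two classes.

Let $F$ satisfy the basic axioms, and let $e$ be the profile in which every preference occurs once. Since $\sigma e=e$ for all $\sigma$, Neutrality gives $F(e)=A$. Reinforcement then gives $F(x+e)=F(x)$ for every profile $x$. So we can extend $F$ to all of $\Z^\D$ by putting $F(x)=F(x+ke)$ for any large integer $k$. Sums and relabellings of multiples of $e$ are again multiples of $e$, so the extension inherits Neutrality, Reinforcement, and Continuity. It has $F(0)=A$. We use~\eqref{eq:total} to define total scores for all $x\in\Z^\D$.

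\begin{lemma}\label{lem:scores}
If $F$ satisfies the basic axioms, then there is a positional scoring function $s$ such that, for all $x\in\Z^\D$ and all $a\in F(x)$,
\[
s_x(a)>0\quad\Longleftrightarrow\quad F(x)\neq A.
\]
\end{lemma}

\begin{proof}
\textit{One alternative against the rest.}
Fix $o\in A$, let $G$ be the group of permutations that fix $o$, and put $x^*=\sum_{\sigma\in G}\sigma x$. By Neutrality, $F(x^*)$ is invariant under $G$, so it either equals $\{o\}$ or contains $A\setminus\{o\}$. Call $x$ \emph{good} in the first case and \emph{bad} in the second. The vector $0$ is bad. As $x\mapsto x^*$ is additive, Reinforcement and Continuity give, respectively:
\begin{enumerate}
\item[(i)] Sums of good vectors are good, and sums of bad vectors are bad.
\item[(ii)] If $x$ is good and $y$ is arbitrary, then $kx+y$ is good for all large $k$.
\end{enumerate}
If $o\in F(x)$, then $o$ wins in every summand of $x^*$, so $F(x^*)=\bigcap_{\sigma\in G}\sigma(F(x))$. This set contains $o$, so it is either $\{o\}$ or $A$, and it is $A$ exactly when $F(x)=A$. Thus:
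\begin{enumerate}
\item[(iii)] If $o\in F(x)$, then $x$ is good exactly when $F(x)\neq A$.
\end{enumerate}

\noindent\textit{Measuring.}
We construct an additive function $h:\Z^\D\to\mathbb{R}$, depending only on $x^*$, such that $h(x)>0$ exactly when $x$ is good. If no vector is good, take $h=0$. Otherwise fix a good vector $u$ and put
\[
C(x)=\{\,k/n \mid k,n\in\Z,\ n\geq1,\ nx-ku\text{ is good}\,\},
\qquad h(x)=\sup C(x).
\]
By~(i), multiplying by a positive integer preserves both goodness and badness. So membership in $C(x)$ can be tested on any representation of a fraction, and we may always use common denominators. By~(ii), both $ku+x$ and $ku-x$ are good for large $k$. The former gives $-k\in C(x)$. The latter gives $k\notin C(x)$, because $(ku-x)+(x-ku)=0$ is bad. Adding copies of $u$ shows that $C(x)$ is closed downwards in $\mathbb{Q}$. Hence $h(x)$ is finite, and $C(x)$ contains all rationals below $h(x)$ and none above it.

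For rationals $t<h(x)$ and $t'<h(y)$, the first half of~(i) gives $t+t'\in C(x+y)$. For rationals $t>h(x)$ and $t'>h(y)$, the second half gives $t+t'\notin C(x+y)$. So $h(x+y)=h(x)+h(y)$. If $h(x)>0$, then $0\in C(x)$, so $x$ is good. If $x$ is good, then $nx-u$ is good for some $n\geq 1$ by~(ii), so $h(x)\geq1/n>0$.

\smallskip\noindent\textit{The scores.}
Put $s_p(a)=h(\sigma p)$, where $\sigma$ is any permutation with $\sigma(a)=o$. Two such permutations differ by an element of $G$ and so give the same $(\sigma p)^*$. Thus $s$ is well defined. It is positional, because $s_{\rho p}(\rho(a))=h(\sigma\rho^{-1}\rho p)=s_p(a)$ for every permutation $\rho$. By additivity, $s_x(a)=h(\sigma x)$ for all $x\in\Z^\D$. If $a\in F(x)$, then $o\in F(\sigma x)=\sigma(F(x))$, and the lemma follows from~(iii) applied to $\sigma x$.
\end{proof}

\noindent
Exchanging two alternatives now gives Theorem~1 of \citet{EF}.

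\begin{theorem}\label{thm:scoring}
The positional scoring rules are exactly the voting rules that satisfy Anonymity, Neutrality, Reinforcement, and Continuity.
\end{theorem}

\begin{proof}
Let $F$ satisfy the axioms and take $s$ from Lemma~\ref{lem:scores}. Given a profile $x$, let $a$ be any winner and $b$ any alternative with the highest score. To obtain $F(x)=F_s(x)$, we must show that $b$ wins and that $s_x(a)\geq s_x(b)$. We may assume $a\neq b$.

Let $\tau$ exchange $a$ and $b$ and fix all other alternatives, and put $z=\tau x-x$. Then
\[
s_z(c)=s_x(\tau(c))-s_x(c)\quad\text{for all }c\in A,
\]
so $s_z(c)\leq0$ for all $c\neq a$. It follows that $a\in F(z)$: otherwise $F(z)\neq A$, and the lemma would give a positive score to a winner $c\neq a$. Thus $a$ wins at both $x$ and $z$, and Neutrality and Reinforcement yield
\[
b=\tau(a)\in F(\tau x)=F(x+z)=F(x)\cap F(z).
\]
So $b$ wins at $x$. It also wins at $z$, where its score is not positive, so $F(z)=A$ by the lemma. Applying the lemma to $a\in F(z)$ now gives $s_z(a)\leq0$, that is, $s_x(a)\geq s_x(b)$.

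Conversely, every $F_s$ is anonymous and neutral. It satisfies Reinforcement because, when $s_x$ and $s_y$ have a common maximiser, the maximisers of $s_x+s_y$ are exactly the common ones. It satisfies Continuity because $s_x(a)<s_x(b)$ implies $s_{kx+y}(a)<s_{kx+y}(b)$ for all large $k$.
\end{proof}

\subsection{The Plurality Class}

We come to the main theorem, Theorem~2 of \citet{EF}.

\begin{theorem}\label{thm:plurality}
The Plurality Class consists of exactly the voting rules that satisfy Anonymity, Neutrality, Reinforcement, Continuity, Partial Faithfulness, and T-Congruity.
\end{theorem}

\begin{proof}
Let $F$ satisfy the axioms, so that $F=F_s$ by Theorem~\ref{thm:scoring}. Take a nonempty preference $p$ and any $b\notin T(p)$. Removing the voter who reports $p$ from $e$ leaves an ordinary profile $e-p$. Since $b$ wins at $e=(e-p)+p$, T-Congruity forces $b$ to win at $e-p$. All alternatives have the same score at $e$, and hence
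\[
b\in F(e-p)=\argmin_{a\in A}s_p(a).
\]
By Partial Faithfulness, the maximisers of $s_p$ lie in $T(p)$, so they receive more than $b$ does. Thus $s$ meets Definition~\ref{def:plurality}.

Conversely, let $s$ meet Definition~\ref{def:plurality}. Then $F_s$ satisfies the basic axioms by Theorem~\ref{thm:scoring}. No alternative outside $T(p)$ maximises $s_p$, which is Partial Faithfulness. For T-Congruity, suppose that $s_x(a)<s_x(c)$ for some $c$ and that no voter in $y$ has $a$ in her top. Each of these voters gives $a$ her lowest score, so $s_y(a)\leq s_y(c)$, and $a$ still loses at $x+y$.
\end{proof}

\subsection{The Anti-Plurality Class}

Adding a voter to $e$, instead of removing one, gives Theorem~9 of \citet{EF}.

\begin{theorem}\label{thm:anti}
The Anti-Plurality Class consists of exactly the voting rules that satisfy Anonymity, Neutrality, Reinforcement, Continuity, Partial Averseness, and B-Congruity.
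\end{theorem}

\begin{proof}
Let $F$ satisfy the axioms, so that $F=F_s$ by Theorem~\ref{thm:scoring}. Take a nonempty preference $p$ and any $b\notin B(p)$. Since $b$ wins at $e$, B-Congruity gives
\[
b\in F(e+p)=\argmax_{a\in A}s_p(a).
\]
By Partial Averseness, some alternative in $B(p)$ does not maximise $s_p$. Thus $s$ meets Definition~\ref{def:anti}.

Conversely, let $s$ meet Definition~\ref{def:anti}. Then $F_s$ satisfies the basic axioms by Theorem~\ref{thm:scoring}, and Partial Averseness by the last clause of the definition. If $a$ maximises $s_x$ and no voter in $y$ has $a$ in her bottom, then $a$ also maximises $s_y$, and hence $s_{x+y}$. This is B-Congruity.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conclusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We have proved both directions of the characterisations of the Plurality Class and the Anti-Plurality Class under their original hypotheses. The only tool from analysis is the supremum of a set of rationals. We have not revisited the results of \citet{EF} on subclasses or on the independence of the axioms.

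The proofs of Lemma~\ref{lem:scores} and Theorem~\ref{thm:scoring} use nothing about $\D$ except that it is a nonempty finite set on which the permutations of $A$ act. They therefore apply unchanged to weak orders, to acyclic relations, and to approval ballots. For linear orders, they prove the characterisation of scoring rules by the four basic axioms due to \citet{Young75}.

\end{document}
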